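# Minimax-Optimal Robust Forest Estimation of Heterogeneous Treatment Effects Under Locally Sparse Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a drug dose often varies with a few patient characteristics, is confounded by many others, and is observed through heavy-tailed outcomes. We determine how accurately such an effect can be estimated at a point when the confounder coefficients are sparse, Hölder-smooth functions of the effect modifiers. The minimax rate is the oracle nonparametric rate plus a nuisance term with four regimes. We prove upper and lower bounds that match up to constants in high dimensions, apart from a logarithm in one boundary case. When the two nuisance functions differ in smoothness, the rate can be polynomially smaller than the product of their estimation errors. Our estimator combines forest weights, a smooth Huber score and a sequential balancing correction. It needs no moment of the outcome noise, and it is asymptotically normal with an explicit standard error. In the Lipschitz model of Qiu et al. (2026), with $d$ modifiers, $d_W$ confounders and sparsity $k$, the guaranteed rate improves from about $n^{-1/(2+14.4d)}$ to $n^{-1/(2+d)}$. This rate is attainable exactly when $k\log d_W\lesssim n^{1/2}$. If symmetry of the noise and the outcome model are both dropped, the threshold becomes $n^{2/(4+d)}$.

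## 1 Introduction

Individualized treatment decisions depend on how an effect changes from one patient to another. An example is the study of donepezil dosage by Qiu et al. (2026), in which the effect on cognition may depend on diagnosis and hippocampal volume. Three difficulties arise together in such data. The effect is a nonlinear function of its modifiers, the confounders are numerous, and the outcome contains extreme values.

Honest forests address the first difficulty (Wager and Athey, 2018; Athey et al., 2019), and they can attain optimal regression rates when the shape of their leaves is controlled (Zhang et al., 2024). For Hölder nuisance functions of fixed dimension, Kennedy et al. (2024) and Hou and Li (2026) give minimax rates for conditional treatment effects.

The usual answer to the second difficulty is an orthogonal score, whose bias is a product of two nuisance errors (Chernozhukov et al., 2018; Oprescu et al., 2019; Fan et al., 2022; Kennedy, 2023). For a constant effect, Cai and Guo (2017) identify the unavoidable cost of sparse confounding. Balancing can improve on the product of errors (Athey et al., 2018; Gu et al., 2026; Gu, 2026). In sparse varying-coefficient models, Klopp and Pensky (2015) study estimation of the whole coefficient vector, and Dai and Kolar (2021) develop pointwise inference for quantile regression.

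For the third difficulty, Čížek and Čížková (2026) construct robust orthogonal scores for a constant effect under symmetry. Qiu et al. (2025) combine forests with a quantile score. The closest work is the Orthogonal Huber Random Forest (OHRF) of Qiu et al. (2026). Their Theorem 1 gives consistency, an $L_p$ bound and asymptotic normality for symmetric noise with a moment of order above $4/3$. The bound is at best $n^{-1/(2+2\alpha d)}$, where $\alpha\approx7.2$. Their conditions for normality allow sparsity up to about $n^{1/(4+4\alpha d)}$, and they leave feasible inference open.

In this paper we find the optimal rate for this problem, allowing separate smoothness orders for the effect and for each nuisance function. We construct a polynomial-time estimator that attains it without moment conditions, and we prove a studentized central limit theorem. The table shows the consequences for Lipschitz coefficients and $d=2$, with $\Lambda=\log(nd_W)$.

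| | Conditions on the outcome | Best $L_p$ rate | Sparsity for normality near that rate |
|---|---|---|---|
| Qiu et al. (2026) | sparse model, symmetric noise, moment above $4/3$ | $n^{-1/30.9}$ | $k\ll n^{1/61.7}$ |
| Corollary 1(a) | sparse model, Huber-centered noise, no moments | $n^{-1/4}$ | $k\Lambda\ll n^{1/2}$ |
| Corollary 1(b) | no confounder model, no centering, no noise moments | $n^{-1/4}$ | $k\Lambda\ll n^{1/3}$ |

Several ingredients have earlier sources. Gu (2026) edits residuals to balance the error of the easier nuisance function, for a constant effect and light-tailed noise. We make such edits sequentially and at many resolutions at once, which accommodates a nonlinear score and yields the sharp rate. The potential function comes from online vector balancing (Spencer, 1977; Bansal and Spencer, 2020), and a related potential is used for online calibration (Gupta et al., 2022). Predictable debiasing weights appear in Deshpande et al. (2018). Our lower bounds spread the sparse Gaussian mixtures of Ren et al. (2015) and Cai and Guo (2017) over several spatial scales, in the spirit of Kennedy et al. (2024).

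Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material. The paper is theoretical and reports no numerical study.

## 2 Methods

### 2.1 Model setup and motivation

We observe $n$ independent copies of $(Y,T,X,W)$, where
$$
Y=\theta_0(X)^\top T+g_0(X,W)+\epsilon,\qquad T=\ell_0(X)^\top W+\eta .
$$
Here $X\in[0,1]^d$ and $T\in\mathbb R^{d_T}$ have fixed dimensions, and $W\in\mathbb R^{d_W}$ is high-dimensional. The target is $\theta_0(x)$ at a given point $x$. The model of Qiu et al. (2026) has $g_0=\beta_0(X)^\top W$.

The functions $\theta_0,\ell_0,\beta_0$ have smoothness $\gamma,s_\ell,s_\beta$, and $s_\beta=0$ stands for an unstructured $g_0$. The nuisance coefficients are $k$-sparse at every point, but their supports may move. Put
$$
s_1=s_\ell\vee s_\beta,\quad s_2=s_\ell\wedge s_\beta,\quad \Lambda=\log(nd_W),\quad n_*=\frac{n}{k\Lambda},\quad a(h)=(n_*h^d)^{-1/2}.
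$$
We assume $n_*\ge1$. The quantity $a(h)$ is the noise level of a sparse regression on a cube of side $h$.

Call the numbers $1,1/2,1/4,\dots$ dyadic. For $j\in\{\ell,\beta,1,2\}$, let $h_j$ be the largest dyadic number not exceeding $n_*^{-1/(2s_j+d)}$. The nuisance rates and the oracle rate are
$$
r_j=n_*^{-s_j/(2s_j+d)}\asymp h_j^{s_j}\asymp a(h_j),\qquad r_\theta=n^{-\gamma/(2\gamma+d)}.
$$
We distinguish **Case I**, $s_\ell\ge s_\beta$, from **Case II**, $s_\beta>s_\ell$.

Split the data into folds $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $m=\lfloor n/3\rfloor$. For a leaf width $H\in[n^{-1/d},1]$, define
$$
\mathcal U=\{u\in[0,1]^d:\|u-x\|_\infty\le H\},\qquad N=mH^d,\qquad z=(H^\gamma+N^{-1/2})^{2/3}.
$$
The forest weights $K_i=K(X_i)$, constructed in Section 2.4, vanish outside $\mathcal U$.

Let $\bar s=\lceil\gamma\vee s_1\rceil$. Let $P(u)\in\mathbb R^J$ list the monomials of degree at most $\bar s$ in each variable, and put $P_i=P\{(X_i-x)/H\}$. For $t\in\mathbb R^{Jd_T}$, let $\theta_t$ be the polynomial with $\theta_t(X_i)^\top T_i=t^\top(P_i\otimes T_i)$. For a dyadic cube $Q$ of side $h$ and lower corner $u_Q$, put $P_Q(u)=P\{(u-u_Q)/h\}I(u\in Q)$. The *nodes* of $Q$ form its equispaced grid with $\bar s+1$ points per side.

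### 2.2 Huber score with sequential balancing

Fix $\delta>0$. We use the pseudo-Huber loss $\rho(y)=\delta^2\{(1+y^2/\delta^2)^{1/2}-1\}$ and its derivative $\phi$. They satisfy
$$
\rho(y)\le y^2/2,\qquad|\phi|\le\delta,\qquad0<\phi'\le1,\qquad|\phi''|\le1/\delta .
$$
The orthogonal score is the product of $\phi(Y-\theta^\top T-g)$ and $T-\ell^\top W$. We perturb one factor so that it is nearly orthogonal, in the sample, to the error of the smoother nuisance estimate.

If $H\ge h_2$, let $\mathcal F$ consist of the functions
$$
f(X,W)=P_{j_1}\{(X-x)/H\}\,P_{Q,j_2}(X)\,W_{j_3}.
$$
Here $j_1,j_2,j_3$ range over coordinates, and $Q$ ranges over the dyadic cubes that meet $\mathcal U$ and have side $h\in[h_2,h_1]$. Put $v_f=(h\wedge H)^d$. If $H<h_2$, let $\mathcal F$ be empty. With a constant $A_2\ge1$ and a factor $\kappa\ge1$, set
$$
\varrho=A_2\kappa(r_2+z),\qquad\lambda_f=\frac{\{\Lambda/(mv_f)\}^{1/2}}{A_2(1+\varrho)}.
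$$

The balancing routine takes scalar inputs $(w_i,F_i)$, $i=1,\dots,m$, indexed by $\mathcal D_3$. Starting from $S_{f,0}=0$, and with $\operatorname{sign}(0)=1$, it computes
$$
\begin{aligned}
G_i&=\sum_{f\in\mathcal F}\lambda_f\sinh(\lambda_fS_{f,i-1})f(X_i,W_i),&\quad c_i&=\varrho\operatorname{sign}(G_i),\\
\xi_i&=K_iw_i(F_i-c_i),& S_{f,i}&=S_{f,i-1}+\xi_if(X_i,W_i).
\end{aligned}\tag{1}
$$
The correction $c_i$ depends on observation $i$ only through $(X_i,W_i)$. This keeps the leading term of the score a martingale.

### 2.3 Robust estimation of the treatment effect

**Step 1: Estimate the nuisance functions on $\mathcal D_1$.** On each dyadic cube $Q$ of side $h_\ell$, and for each treatment coordinate $j$, minimize over $\zeta$
$$
\frac1{2mh_\ell^d}\sum_{X_i\in Q}\big[T_{ij}-\zeta^\top\{P_Q(X_i)\otimes W_i\}\big]^2+\frac{A_1r_\ell}{\sqrt k}\|\zeta\|_1 ,
$$
where $A_1$ is a constant. This defines a piecewise polynomial $\hat\ell$. Put $\tilde T_i=T_i-\hat\ell(X_i)^\top W_i$.

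If $s_\beta=0$, set $\hat g=0$. Otherwise, let $\bar r_\beta=r_\beta+r_\theta\log n$, and let $h_\theta$ be the largest dyadic number not exceeding $h_\beta\wedge r_\theta^{1/\gamma}$. On each cube $Q$ of side $h_\beta$, minimize over $(\vartheta,\zeta)$
$$
\frac1{mh_\beta^d}\sum_{X_i\in Q}\rho\big[Y_i-\vartheta(X_i)^\top T_i-\zeta^\top\{P_Q(X_i)\otimes W_i\}\big]+\frac{A_1\bar r_\beta}{\sqrt k}\|\zeta\|_1 .
$$
On each subcube of side $h_\theta$, the function $\vartheta$ is a polynomial of degree at most $\bar s$ in each variable. Its node values are constrained to have norm at most $C_0$, the constant in Section 3. The coefficients $\zeta$ define $\hat\beta$ and $\hat g=\hat\beta(X)^\top W$.

**Step 2: Compute a pilot on $\mathcal D_2$.** Let $T_i^\dagger=\tilde T_i$ in Case I and $T_i^\dagger=T_i$ in Case II. Take
$$
\tilde t\in\arg\min_t\ N^{-1}\sum_iK_i\,\rho\{Y_i-\hat g(X_i,W_i)-\theta_t(X_i)^\top T_i^\dagger\}.
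$$

**Step 3: Balance on $\mathcal D_3$.** Put $\hat\epsilon_i=Y_i-\hat g(X_i,W_i)-\theta_{\tilde t}(X_i)^\top T_i$ and $\omega_i=\phi'(\hat\epsilon_i)$.

- In Case I, run (1) with $(w_i,F_i)=(1,\phi(\hat\epsilon_i))$. Set $U_i=\phi(\hat\epsilon_i)-c_i$ and $V_i=\tilde T_i$.
- In Case II, run (1) for each coordinate $j$ with $(w_i,F_i)=(\omega_i,\tilde T_{ij})$, obtaining corrections $c_{ij}$. Set $U_i=\phi(\hat\epsilon_i)$ and $V_{ij}=\tilde T_{ij}-c_{ij}$.

**Step 4: Take one Newton step.** With sums over $\mathcal D_3$, let
$$
\psi_i=K_iU_i\,P_i\otimes V_i,\qquad \hat M=\frac1N\sum_iK_i\omega_i(P_i\otimes V_i)(P_i\otimes T_i)^\top,\qquad\hat t=\tilde t+\hat M^{-1}\frac1N\sum_i\psi_i .
$$
Set $\hat t=0$ if $\hat M$ is singular. The estimator $\hat\theta(x)$ is the projection of $\theta_{\hat t}(x)$ onto the ball of radius $2C_0$. For a unit vector $b$, the standard error $\hat\sigma$ of $b^\top\hat\theta(x)$ is given by
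$$
\hat\sigma^2=N^{-2}\sum_i\big[\{P(0)\otimes b\}^\top\hat M^{-1}\psi_i\big]^2 .
$$
The whole procedure consists of convex programs and a single pass of (1) for each input sequence.

### 2.4 Forest-based similarity weights

Grow $B\ge1$ axis-aligned trees on $\mathcal D_1$. Any splitting criterion may be used, including that of OHRF, subject to three rules:

1. Only sides longer than $H$ are split.
2. Each child keeps at least one fifth of the split side.
3. Splitting continues until no side exceeds $H$.

If $L_b(x)$ is the leaf of tree $b$ containing $x$, set $K(u)=B^{-1}\sum_bI\{u\in L_b(x)\}$. The proofs use the forest only through the shape of these leaves.

## 3 Theoretical Properties

Fix $C_0\ge2$. Norms without a subscript are Euclidean. Let $\mathcal H(s)$ contain the functions whose derivatives up to order $\lceil s\rceil-1$ have norm at most $C_0$, and whose derivatives of that order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $C_0$.

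**Assumption 1.** The density of $X$ lies in $[1/C_0,C_0]$. For some $\gamma,s_\ell>0$, we have $\theta_0\in\mathcal H(\gamma)$ and $\ell_0\in\mathcal H(s_\ell)$. Each $\ell_0(u)$ has at most $k$ nonzero rows.

**Assumption 2.** Almost surely, for every unit vector $v$,
$$
\mathbb E[\exp\{(v^\top W)^2/C_0^2\}\mid X]\le2,\qquad\mathbb E\{(v^\top W)^2\mid X\}\ge1/C_0,
$$
and the same bounds hold for $\eta$. Moreover, $\mathbb E(\eta\mid X,W)=0$, the errors $\epsilon$ and $\eta$ are independent given $(X,W)$, and $\mathbb P(|\epsilon|\le C_0\mid X,W)\ge1/C_0$.

**Assumption 3.** If $s_\beta>0$, then $g_0=\beta_0(X)^\top W$, where $\beta_0\in\mathcal H(s_\beta)$ and each $\beta_0(u)$ is $k$-sparse, and $\mathbb E\{\phi(\epsilon)\mid X,W\}=0$. If $s_\beta=0$, we require only $\mathbb E(g_0^2\mid X)\le C_0^2$.

The last condition in Assumption 2 allows Cauchy noise, discrete noise and a fixed fraction of arbitrarily large outliers. Any uniform conditional moment bound implies it for large $C_0$. Symmetry implies the centering condition in Assumption 3.

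**Remark.** Qiu et al. (2026) impose smoothness and sparsity on $\ell_0$ and $\ell_0\theta_0+\beta_0$. For bounded coefficients this gives $\gamma=s_\ell=s_\beta=1$, with $k$ changed by a constant factor. For $W$ they assume bounded entries and a restricted eigenvalue condition. That condition and ours are not nested. Ours covers the Gaussian designs in their simulations.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Both $k$ and $d_W$ may grow with $n$. Implicit constants do not depend on $n,k,d_W,H,\kappa,x$ or the law. Define
$$
e_1=\frac{2s_1}{2s_1+d},\quad e_2=\frac{\gamma(4s_1+d)}{(2\gamma+d)(2s_1+d)},\quad e_3=\frac{s_1}{2s_1+d}+\frac{s_2}{2s_2+d},\quad e_4=\frac{s_1+s_2}{2s_2+d}.
$$
Writing $\operatorname{med}$ for the median, put
$$
\bar e=\operatorname{med}(e_1,e_2,e_3),\qquad e_*=\bar e\wedge e_4,\qquad
\boxed{\ \mathcal R_n=n^{-\gamma/(2\gamma+d)}\vee\Big\{\frac{k\log(nd_W)}n\Big\}^{e_*}.\ }
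$$
We call $s_2<s_1=d/2$ with $\gamma\ge d$ the *boundary case*. The nuisance bias at leaf width $H$ is
$$
\mathcal B(H)=r_1\,a\{\operatorname{med}(h_2,H,h_1)\}+\sum_{h_2\le h\le h_1,\ h\text{ dyadic}}h^{s_1}a(h).
$$

**Theorem 1 (Properties of $\hat\theta$).** Fix $p\ge1$, and take $A_1$ and then $A_2$ sufficiently large. The following statements hold uniformly over $\mathcal P$ and $x\in[0,1]^d$.

(i) **Consistency.** With $\kappa=1$ and $H=\mathcal R_n^{1/\gamma}$, the estimator is consistent whenever $k\Lambda=o(n)$.

(ii) **$L_p$ error bound.** With $\kappa=1$ and any $H\in[n^{-1/d},1]$,
$$
\{\mathbb E\|\hat\theta(x)-\theta_0(x)\|^p\}^{1/p}\lesssim H^\gamma+N^{-1/2}+\mathcal B(H).
$$
For $H=\mathcal R_n^{1/\gamma}$ the right side is $O(\mathcal R_n)$, except in the boundary case, where it is $O\{\mathcal R_n\log(2n_*)\}$.

(iii) **Asymptotic normality.** Suppose that $N\to\infty$ and $H^\gamma+\mathcal B(H)=o(N^{-1/2})$. If $s_\beta>0$, take $\kappa=1$ and assume that the eigenvalues of $\mathbb E\{\phi(\epsilon)^2\eta\eta^\top\mid X\}$ are bounded away from zero. If $s_\beta=0$, let $\kappa\to\infty$ with $\kappa=o(N^{1/2})$. Then
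$$
\hat\sigma^{-1}b^\top\{\hat\theta(x)-\theta_0(x)\}\overset d\longrightarrow\mathcal N(0,1),
$$
and $\hat\sigma\asymp\kappa N^{-1/2}$ with probability tending to one. Outside the boundary case, the bias condition holds whenever $n_*^{-e_*}\le H^\gamma=o(r_\theta)$.

Thus, outside the boundary case, $n_*^{-e_*}=o(r_\theta)$ yields valid Wald intervals whose length exceeds the oracle rate by an arbitrarily slowly growing factor. The next theorem shows that $\mathcal R_n$ cannot be improved.

**Theorem 2 (Minimax lower bound).** Fix $c_0>0$, and suppose that $k\ge2^d$ and $d_W\ge kn^{1+c_0}$. There is $c>0$ such that, for all large $n$ and every $x$,
$$
\inf_{\check\theta}\ \sup_{\mathcal P}\ \mathbb P\{\|\check\theta-\theta_0(x)\|\ge c\,\mathcal R_n\}\ge1/3,
$$
where the infimum is over all estimators. If $\gamma\le2s_1$ and $\bar e\le e_4$, it suffices that $k\ge1$ and $d_W\ge k^2n^{c_0}$.

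The proof uses only Gaussian errors and a known law of $(X,W)$. Heavy tails and an unknown design therefore do not change the exponent.

Each of the four exponents equals $e_*$ on an open set of smoothness orders. The exponent $e_3$ gives the product $r_\ell r_\beta$, and $e_1$ gives the square of the smaller nuisance rate. The exponent $e_2$ arises from a wide perturbation of the smoother nuisance function paired with a narrow perturbation of the rougher one. The exponent $e_4$ arises from many narrow perturbations of both. The product rate is suboptimal, in the sense that $e_*>e_3$, exactly when $s_\ell\ne s_\beta$ and $\gamma>(2s_2+d)e_3$.

**Corollary 1 (Lipschitz coefficients).** Let $\gamma=s_\ell=1$ and $d_W\ge k^2n^{c_0}$.

(a) If $s_\beta=1$, the minimax $L_p$ rate is $n^{-1/(2+d)}+(k\Lambda/n)^{2/(2+d)}$. The oracle rate is attainable if and only if $k\Lambda\lesssim n^{1/2}$.

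(b) If $s_\beta=0$, the minimax $L_p$ rate is $n^{-1/(2+d)}+(k\Lambda/n)^{(4+d)/(2+d)^2}$. The oracle rate is attainable if and only if $k\Lambda\lesssim n^{2/(4+d)}$.

The upper bounds hold for every $d_W$.

In part (a) the nuisance term is the familiar product. The new conclusions there are that it is attained without moments and that it is optimal. In part (b) the product bound never reaches the oracle rate, and the gain comes from balancing.

## 4 Discussion

We have determined the pointwise minimax rate under locally sparse confounding, and shown that a bounded score attains it and supports feasible inference. These guarantees concern the estimator of Section 2, not the original OHRF algorithm.

Some questions remain open. The tuning uses $k$, the smoothness orders and the constants of the class. A logarithmic gap remains in the boundary case. The lower bound requires $d_W$ to be polynomially large, and in general requires $k\ge2^d$. Finally, different sparsity levels for the two nuisance functions may produce further regimes.

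## References

Alquier, P., Cottet, V., Lecué, G., 2019. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. *Ann. Statist.* 47.

Athey, S., Imbens, G., Wager, S., 2018. Approximate residual balancing. *J. R. Stat. Soc. B* 80.

Athey, S., Tibshirani, J., Wager, S., 2019. Generalized random forests. *Ann. Statist.* 47.

Bansal, N., Spencer, J., 2020. On-line balancing of random inputs. *Random Structures Algorithms* 57.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Chernozhukov, V., et al., 2018. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Čížek, P., Čížková, V., 2026. Robust treatment estimation with high-dimensional controls. arXiv:2612.02095.

Dai, R., Kolar, M., 2021. Inference for high-dimensional varying-coefficient quantile regression. *Electron. J. Stat.* 15.

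Deshpande, Y., Mackey, L., Syrgkanis, V., Taddy, M., 2018. Accurate inference for adaptive linear models. *ICML*.

Fan, Q., Hsu, Y.-C., Lieli, R., Zhang, Y., 2022. Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40.

Gu, Y., 2026. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., Fan, J., 2026. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Gupta, V., Jung, C., Noarov, G., Pai, M., Roth, A., 2022. Online multivalid learning. *ITCS*.

Hall, P., Heyde, C., 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Hou, Y., Li, Z., 2026. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kennedy, E., 2023. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

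Kennedy, E., Balakrishnan, S., Robins, J., Wasserman, L., 2024. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Klopp, O., Pensky, M., 2015. Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* 43.

Ledoux, M., Talagrand, M., 1991. *Probability in Banach Spaces*. Springer.

Oprescu, M., Syrgkanis, V., Wu, Z.S., 2019. Orthogonal random forest for causal inference. *ICML*.

Qiu, Z., Wang, X., Song, X., Wang, Y., Tang, Y., 2026. Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Qiu, Z., Zhu, H., Wang, W., Tang, Y., 2025. Heterogeneous quantile treatment effect estimation for longitudinal data with high-dimensional confounding. arXiv:2508.16326.

Ren, Z., Sun, T., Zhang, C.-H., Zhou, H., 2015. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

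Spencer, J., 1977. Balancing games. *J. Combin. Theory B* 23.

Wager, S., Athey, S., 2018. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Zhang, Y., Ji, W., Bradic, J., 2024. Adaptive split balancing for optimal random forest. arXiv:2402.11228.

---

# Supplementary Material

Section S.1 records the properties of the forest and our conventions. Section S.2 treats the nuisance estimators. Section S.3 proves the main results.

## S.1 Forest Construction Details and Conventions

**Lemma S.1.** We have $0\le K\le I_{\mathcal U}$. Conditionally on the forest, $H^{-d}\mathbb E\{K(X)^j\|\theta_t(X)\|^2\}\asymp\|t\|^2$ for $j=1,2$.

*Proof.* Under $u\mapsto(u-x)/H$, each leaf becomes a box in $[-1,1]^d$ with sides at least $1/5$. These boxes form a compact family, and the Gram matrix of $P$ is positive definite on each. This proves the case $j=1$. For $j=2$, use $K^2\le K$ and
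$$
\Big(\int K\|\theta_t\|^2\Big)^2\le\int K^2\|\theta_t\|^2\int_{\mathcal U}\|\theta_t\|^2.\qquad\square
$$

Write $\mathcal E=H^\gamma+N^{-1/2}+\mathcal B(H)$ and $\tau=r_1+z$. The estimation error is at most $3C_0$, so in proving Theorem 1 we may assume that $\mathcal E$ is below a small constant. Since $\mathcal B(H)\gtrsim r_1^2$ and $H^\gamma+N^{-1/2}\gtrsim r_\theta$, the numbers $n,N,n_*$ are then large, and
$$
H^\gamma+N^{-1/2}+r_\theta\log n\lesssim z.\tag{S.1}
$$
If $s_2>0$, we also have
$$
r_2r_\theta\log n\lesssim r_1^2+r_\theta/\log n.\tag{S.2}
$$
This is immediate if $r_2\le(\log n)^{-2}$. Otherwise $n_*$ is at most a power of $\log n$, and $r_1^2\ge1/n_*\gtrsim r_\theta\log n$.

A variable has *size* $y$ if its sub-Gaussian norm given $X$ is $O(y)$. Thus $v_1^\top T+v_2^\top W$ has size $\|v_1\|+\|v_2\|$. We use three standard tools.

**(a) Bernstein's inequality.** Consider $m$ martingale differences that vanish unless $X_i$ lies in a set of volume $O(v)$, and that have bounded sub-exponential norm given the past and $X_i$. Their sum exceeds $C\{(mvy)^{1/2}+y\}$ in absolute value with probability at most $2e^{-y}$. Hence the maximum absolute value of $J'$ such sums has $L_q$ norm
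$$
O\big[\{mv(q+\log J')\}^{1/2}+q+\log J'\big].
$$

**(b) Local averages.** Suppose that $\Xi_i\ge0$ is a function of observation $i$ with $\mathbb E(\Xi_i^q\mid X_i)\le y^q$ on $\mathcal U$. For fixed $q$, we have $\|N^{-1}\sum_iK_i\Xi_i\|_{L_q}\lesssim y$. To see this, apply Minkowski's inequality given all the $X_i$, and then use the moments of the binomial count in $\mathcal U$.

**(c) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\Gamma_i$ be a real function determined by observation $i$, with $\Gamma_i(0)=0$ and Lipschitz constant $\Xi_i$. Let $L$ range over a class of functions of one observation, and let $\sigma_i$ be independent random signs. For $q\ge1$,
$$
\Big\|\sup_L\Big|\sum_i\{\Gamma_i(L_i)-\mathbb E\Gamma_i(L_i)\}\Big|\Big\|_{L_q}\le4\Big\|\sup_L\Big|\sum_i\sigma_i\Xi_iL_i\Big|\Big\|_{L_q}.
$$

## S.2 Theoretical Results for Estimated Nuisance Parameters

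### S.2.1 Main result for nuisance estimation

Let $I_h$ denote polynomial interpolation at the nodes of each dyadic cube of side $h$. Coefficients on a cube $Q$ always refer to the basis $P_Q$.

**Theorem S.1.** For large enough $A_1$, the following holds with probability $1-O(n^{-p})$. On every cube of side $h_\ell$, the coefficients of $\hat\ell-I_{h_\ell}\ell_0$ have Euclidean norm $O(r_\ell)$ and $\ell_1$ norm $O(\sqrt k\,r_\ell)$. Also, $\sup_u\|\hat\ell(u)-\ell_0(u)\|\lesssim r_\ell$. If $s_\beta>0$, the same statements hold for $\hat\beta$, with $h_\beta$ and $\bar r_\beta$.

### S.2.2 Proof of the nuisance estimation result

We use the standard localization argument for Lipschitz losses (see Alquier et al., 2019), together with Lemmas S.2 and S.3 below. We begin with the outcome fit on a cube $Q$, writing $h=h_\beta$ and $r=\bar r_\beta$.

**Step 1: Population loss.** The reference point $(I_{h_\theta}\theta_0,I_h\beta_0)$ is feasible. By Lemma S.2, its residual $y$ differs from $\epsilon$ by a variable of size $r$. For a feasible displacement $(\Delta_\vartheta,\Delta_\zeta)$, let $L$ be the change in the fitted value, and put
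$$
u_2=\Big(h^{-d}\int_Q\|\Delta_\vartheta\|^2\Big)^{1/2}+\|\Delta_\zeta\|,\qquad u_1=\|\Delta_\zeta\|_1/\sqrt k .
$$
Restrict attention to $u_1+u_2\le R\le1$. By the node constraint, $L$ then has size $1$. The loss increment is
$$
\Gamma(L)=\rho(y-L)-\rho(y)=-\phi(y)L+\int_0^1(1-t)\phi'(y-tL)L^2\,dt .
$$
We have $\mathbb E\{\phi(\epsilon)\mid X,W,T\}=0$. Lemma S.3 therefore gives
$$
h^{-d}\mathbb E\{I(X\in Q)\Gamma(L)\}\ge cu_2^2-Cru_2 .
$$

**Step 2: Fluctuations.** Let $Z$ be the supremum, over these displacements, of the absolute difference between the empirical and population loss increments. Apply (c) with $q=\log n$, and bound the two blocks separately.

By (a) and $\ell_1$–$\ell_\infty$ duality, the $\zeta$ block contributes $O[R\sqrt k\{\Lambda/(mh^d)\}^{1/2}]=O(Rr)$. Here we used $mh^d\gtrsim k\Lambda$.

For the $\vartheta$ block, use piecewise Legendre polynomials that are orthonormal in $L_2(Q,h^{-d}du)$. There are $O\{(h/h_\theta)^d\}$ of them. Each is bounded by $C(h/h_\theta)^{d/2}$ and supported on one subcube. Since $mh_\theta^d\gtrsim\log n$, tool (a) and the Cauchy–Schwarz inequality give a contribution
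$$
O[R\{\log n/(mh_\theta^d)\}^{1/2}]=O(Rr).
$$
Markov's inequality now shows that $Z\le CRr$ with probability at least $1-n^{-p-1}$. The constant depends on $p$ but not on $A_1$.

**Step 3: Localization.** The reference coefficient $\zeta$ has at most $J^2k$ nonzero entries. The penalty thus changes by at least $A_1r(u_1-2Ju_2)$. When $u_1+u_2=R$, the objective exceeds its reference value by at least
$$
cu_2^2-Cru_2-CRr+A_1r\{R-(1+2J)u_2\}\ge(A_1-C)Rr-C'(1+A_1)^2r^2 .
$$
This is positive if $A_1\ge C+1$ and $R$ is a large enough constant multiple of $r$. Such an $R$ is at most $1$ because $r$ is small. By convexity, every minimizer has $u_1+u_2<R$.

**Step 4: The treatment fit.** Here there is no $\vartheta$ block, and the reference residual $y$ equals $\eta_j$ plus a variable of size $r_\ell$. The loss increment $-yL+L^2/2$ is at least $\Gamma(L)=-yL+\rho(L)$. This $\Gamma$ has the sub-Gaussian Lipschitz constant $|y|+\delta$. It satisfies the bound of Step 1, by $\mathbb E(\eta\mid X,W)=0$ and Lemma S.3 with $\epsilon$ replaced by $0$. Steps 2 and 3 therefore apply with $h=h_\ell$ and $r=r_\ell$.

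A union bound over the $O(n)$ cubes proves the coefficient bounds. Lemma S.2 then gives the uniform bounds. $\square$

### S.2.3 Auxiliary lemmas for nuisance estimation

**Lemma S.2 (Sparse approximation).** Let $\nu\in\mathcal H(s)$, with $0<s\le\bar s$, be $k$-sparse at every point. Then $\sup_u\|\nu(u)-I_h\nu(u)\|\lesssim h^s$, and this bound does not require sparsity. On each cube of side $h$, the polynomial $I_h\nu$ has at most $J^2k$ nonzero coefficients, and the coefficients of $I_h\nu-I_{2h}\nu$ have $\ell_1$ norm $O(\sqrt k\,h^s)$.

*Proof.* Interpolation reproduces the Taylor polynomial and is bounded in the supremum norm. This gives the first claim. Each of the $J$ coefficient vectors is a fixed linear combination of $J$ sparse node values, which gives the second. For the third, the node values of the difference have norm $O(h^s)$ and are supported on at most $2Jk$ coordinates. $\square$

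**Lemma S.3 (Curvature).** Let $L=v_1^\top T+v_2^\top W$ and $v=(v_1,v_2)$. Let $\Xi$ be a function of $(X,W,T)$ with $\mathbb E(\Xi^2\mid X)\le C$. Then
$$
\mathbb E\{\phi'(\epsilon+\Xi)L^2\mid X\}\gtrsim\|v\|^2,\qquad\mathbb E\{\phi'(\epsilon+\Xi)|L|\mid X\}\gtrsim\|v\| .
$$

*Proof.* All expectations are conditional on $X$. Since $\mathbb E(\eta\mid X,W)=0$ and $\ell_0$ is bounded,
$$
\mathbb EL^2\gtrsim\|v_1\|^2+\|\ell_0v_1+v_2\|^2\gtrsim\|v\|^2 .
$$
Also $\mathbb EL^4\lesssim\|v\|^4$, so $\mathbb E\{L^2I(|\Xi|>C_1)\}\lesssim\|v\|^2/C_1$. For large $C_1$, conditional independence and the last condition of Assumption 2 give
$$
\mathbb E\{\phi'(\epsilon+\Xi)L^2\}\ge C_0^{-1}\phi'(C_0+C_1)\,\mathbb E\{L^2I(|\Xi|\le C_1)\}\gtrsim\|v\|^2 .
$$
The second claim follows from $\phi'\le1$ and Hölder's inequality, $\mathbb E(\phi'L^2)\le\{\mathbb E(\phi'|L|)\}^{2/3}(\mathbb EL^4)^{1/3}$. $\square$

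## S.3 Proofs for Treatment Effect Estimation

### S.3.1 Properties of the pilot and the balanced score

Let $\theta_{t_0}$ be the Taylor polynomial of $\theta_0$ at $x$, so that $\|\theta_0-\theta_{t_0}\|\lesssim H^\gamma$ on $\mathcal U$. Put $\epsilon^\circ=\epsilon+g_0-\hat g$ in Case I, and $\epsilon^\circ=\epsilon$ in Case II. Given $\mathcal D_1$ and $(X,W)$, the variable $\epsilon^\circ$ is independent of $\eta$. Sizes below refer to $X\in\mathcal U$.

**Lemma S.4 (Pilot).** Given $\mathcal D_1$ in the event of Theorem S.1, we have $\|\tilde t-t_0\|\lesssim\tau$ with probability $1-O(N^{-p/2})$.

*Proof.* Let $y$ be the pilot residual at $t_0$. In Case I,
$$
y=\epsilon^\circ+\theta_0^\top\hat\ell^\top W+(\theta_0-\theta_{t_0})^\top\tilde T .
$$
Dropping the last term and replacing $\tilde T$ by $\eta$ changes $\mathbb E\{\phi(y)\tilde T\mid X\}$ by $O(H^\gamma+r_1)$. The resulting expectation is zero by conditional independence. In Case II, $y-\epsilon$ has size $\bar r_\beta+H^\gamma\lesssim\tau$, and $\phi(\epsilon)$ is centered. In both cases, $\|\mathbb E\{\phi(y)T^\dagger\mid X\}\|\lesssim\tau$.

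By Lemmas S.1 and S.3, the population loss increment at $\|t-t_0\|=R\le1$ is at least $cR^2-C\tau R$. By (a) and (c), the fluctuation over this ball has $L_{3p}$ norm $O(RN^{-1/2})$. Since $z\ge N^{-1/3}$, the fluctuation exceeds $Rz$ with probability $O(N^{-p/2})$. Take $R$ to be a large multiple of $\tau$ and use convexity. $\square$

Until the end of the proof of Theorem 1, we condition on $\mathcal D_1$, $\mathcal D_2$ and the forest, in the events of Theorem S.1 and Lemma S.4. The complement contributes $O(N^{-1/2})$ to the $L_p$ error. On these events $D_i=\hat\epsilon_i-\epsilon_i^\circ$ has size $\tau$.

**Lemma S.5 (Balance).** For large enough $A_2$, each run of (1) satisfies, for every vector $v$ and $X_i\in\mathcal U$,
$$
|\mathbb E(\xi_iv^\top W_i\mid\text{past},X_i)|\lesssim\varrho\|v\|.\tag{S.3}
$$
If $H\ge h_2$, it also satisfies
$$
\Big\|\max_{f\in\mathcal F}|S_{f,m}|/(mv_f\Lambda)^{1/2}\Big\|_{L_p}\lesssim\kappa.\tag{S.4}
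$$

*Proof.* **Step 1: Conditional moments.** We claim that, with constants not depending on $A_2$,
$$
|\mathbb E(w_iF_iv^\top W_i\mid X_i)|\le C(r_2+z)\|v\|,\qquad\mathbb E(w_i|v^\top W_i|\mid X_i)\ge c\|v\|.\tag{S.5}
$$
The second bound follows from Lemma S.3. For the first, there are three situations.

- If $s_\beta=0$, then $r_2=1$ and $F_i$ is bounded.
- In Case I with $s_\beta>0$, the variable $\phi(\epsilon_i)$ is centered, and $F_i-\phi(\epsilon_i)$ has size $\bar r_\beta+\tau\lesssim r_2+z$.
- In Case II, $\mathbb E\{\phi'(\epsilon)\eta\mid X,W\}=0$. The variables $\omega_i-\phi'(\epsilon_i)$ and $\tilde T_i-\eta_i$ have sizes $\tau$ and $r_2$.

This proves (S.5). Since $|c_i|=\varrho$ and $0\le w_i\le1$, (S.3) follows.

**Step 2: Nonpositive drift.** Given the past and $X_i$, we have $G_i=v^\top W_i$ for a fixed vector $v$. Also $c_iG_i=\varrho|G_i|$. For $A_2\ge C/c$, (S.5) gives
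$$
\mathbb E(\xi_iG_i\mid\text{past},X_i)\le K_i\{C(r_2+z)-c\varrho\}\|v\|\le0 .
$$

**Step 3: The potential.** Put $\Phi_i=\sum_f\cosh(\lambda_fS_{f,i})$ and $y_f=\lambda_f\xi_if(X_i,W_i)$. The inequality
$$
\cosh(s+y)\le\cosh s+y\sinh s+y^2e^{|y|}\cosh s
$$
yields
$$
\Phi_i\le\Phi_{i-1}+\xi_iG_i+\sum_f\cosh(\lambda_fS_{f,i-1})\,y_f^2e^{|y_f|}.
$$
If $f$ involves the cube $Q$ and the coordinate $W_j$, then
$$
|y_f|\le A_2^{-1}\{\Lambda/(mv_f)\}^{1/2}(1+|F_i|)|W_{ij}|\,I(X_i\in Q\cap\mathcal U).
$$
The factor $\Lambda/(mv_f)$ is bounded because $v_f\ge h_2^d\gtrsim1/n_*$. The product $(1+|F_i|)|W_{ij}|$ is sub-exponential given $X_i$, and $\mathbb P(X_i\in Q\cap\mathcal U)\lesssim v_f$. For large $A_2$, it follows that $\mathbb E(y_f^2e^{|y_f|}\mid\text{past})\le C\Lambda/m$.

Hence $\mathbb E\Phi_m\le|\mathcal F|(1+C\Lambda/m)^m\le e^{C'\Lambda}$, as $|\mathcal F|\lesssim nd_W$. Since $\exp(\max_f\lambda_f|S_{f,m}|)\le2\Phi_m$, the maximum has $L_p$ norm $O(\Lambda)$. This is (S.4), because $1+\varrho\lesssim\kappa$. $\square$

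### S.3.2 Proofs of the main results

**Proof of Theorem 1 (i) and (ii).** We expand the score, bound the nuisance term and the Jacobian, and then choose $H$. The first three steps allow any $\kappa\ge1$ in Case I.

**Step 1: Error decomposition.** Taylor's theorem gives $\phi(\hat\epsilon)=\phi(\epsilon^\circ)+\omega D+O(D^2)$. In Case I, $D=(\theta_0-\theta_{\tilde t})^\top T$, and
$$
UV=\{\phi(\epsilon^\circ)-c\}\eta+\omega V(\theta_0-\theta_{\tilde t})^\top T+U(\ell_0-\hat\ell)^\top W+O\big(|D|\|\tilde T-\eta\|+D^2\|\eta\|\big).
$$
In Case II,
$$
UV=\phi(\epsilon)V+\omega V(\theta_0-\theta_{\tilde t})^\top T+\omega V(\beta_0-\hat\beta)^\top W+O(D^2\|V\|).
$$
Let $\psi_i^\circ$ be the Kronecker product of $K_iP_i$ with the first term on the right. The corrections depend only on the past and $(X_i,W_i)$, so the $\psi_i^\circ$ are martingale differences. By (a),
$$
\Big\|N^{-1}\sum_i\psi_i^\circ\Big\|_{L_p}\lesssim\kappa N^{-1/2}.
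$$

In the second terms, replace $\theta_0$ by $\theta_{t_0}$. Their contribution to $N^{-1}\sum_i\psi_i$ is then exactly $\hat M(t_0-\tilde t)$. Let $\mathbf B$ be the contribution of the third terms. When $\hat M$ is invertible, we obtain
$$
\hat t-t_0=\hat M^{-1}\Big(N^{-1}\sum_i\psi_i^\circ+\mathbf B+\mathbf R\Big),\qquad\|\mathbf R\|_{L_p}\lesssim H^\gamma+\tau^2,\tag{S.6}
$$
where the bound on $\mathbf R$ follows from (b).

**Step 2: The nuisance term.** In both cases, each coordinate of $\mathbf B$ has the form
$$
\mathcal S(\nu_0-\hat\nu),\qquad\text{where}\quad\mathcal S(\Delta)=N^{-1}\sum_i\xi_iP_{ij}\,\Delta(X_i)^\top W_i .
$$
Here $\nu_0$ is a column of $\ell_0$ in Case I, and $\nu_0=\beta_0$ in Case II. Thus $\nu_0\in\mathcal H(s_1)$. Put $r'=0$ in Case I and $r'=r_\theta\log n$ in Case II.

For any fixed function $\Delta$, apply (S.3) to the conditional means and (a) to the centered terms. Since $N^{-1/2}\lesssim z$, this gives
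$$
\|\mathcal S(\Delta)\|_{L_p}\lesssim\kappa(r_2+z)\sup_{\mathcal U}\|\Delta\|.\tag{S.7}
$$
If $H<h_2$, then (S.7) and Theorem S.1 give $\|\mathbf B\|_{L_p}\lesssim\kappa(r_2+z)(r_1+r')$. In this range $r_1r_2\lesssim\mathcal B(H)$.

If $H\ge h_2$, write
$$
\nu_0-\hat\nu=(I_{h_1}\nu_0-\hat\nu)+\sum_{h_2\le h<h_1}(I_h\nu_0-I_{2h}\nu_0)+(\nu_0-I_{h_2}\nu_0).
$$
By (S.7), the last term contributes $O\{\kappa h_2^{s_1}(r_2+z)\}$.

Every other term is piecewise polynomial at some scale $h\in[h_2,h_1]$. By Theorem S.1 and Lemma S.2, its coefficients on each cube have $\ell_1$ norm $O(\sqrt k\,y_h)$, where $y_h=h^{s_1}+r'I(h=h_1)$. At most $C\{H/(h\wedge H)\}^d$ cubes of side $h$ meet $\mathcal U$. By (S.4), the contribution of this term is of order at most
$$
\frac{\kappa}{mH^d}\Big(\frac H{h\wedge H}\Big)^d\sqrt k\,y_h\{m(h\wedge H)^d\Lambda\}^{1/2}\asymp\kappa\,y_h\,a(h\wedge H).
$$
The terms $h^{s_1}a(h\wedge H)$ with $h\le H$ appear in the sum defining $\mathcal B(H)$. Those with $h>H$ form a geometric series, bounded by a multiple of the first term of $\mathcal B(H)$. Finally, $r'a(h_1\wedge H)\lesssim r'r_2$.

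Using (S.1) and (S.2), we conclude for every $H$ that
$$
\|\mathbf B\|_{L_p}+\|\mathbf R\|_{L_p}\lesssim\kappa\{H^\gamma+\mathcal B(H)+z^2+r_\theta/\log n\}\lesssim\kappa\mathcal E.\tag{S.8}
$$

**Step 3: The Jacobian.** Let
$$
M=H^{-d}\mathbb E\{K_i\phi'(\epsilon_i^\circ)(P_i\otimes\eta_i)(P_i\otimes\eta_i)^\top\}.
$$
By Lemmas S.1 and S.3, its eigenvalues are bounded above and away from zero. In $\hat M$, replace $\omega_i$ by $\phi'(\epsilon_i^\circ)$ and $V_i$ by $\eta_i$. The resulting matrix has mean $M$, since $\mathbb E\{\phi'(\epsilon^\circ)\eta\mid X,W\}=0$. By (a) and (b), for each fixed $q$,
$$
\|\hat M-M\|_{L_q}\lesssim\tau+r_2I(\text{Case II}).\tag{S.9}
$$
In Case II we have $s_2>0$, so $r_2$ is a fixed positive power of $r_1$. The right side of (S.9) is therefore $O(\mathcal E^{c})$ for some fixed $c>0$. Taking $q\ge p/c$ shows that $\|\hat M^{-1}\|=O(1)$ outside an event of probability $O(\mathcal E^p)$. The estimation error is bounded on that event. With (S.6) and (S.8), this proves the displayed bound in (ii).

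**Step 4: Choice of $H$.** Let $H_*=n_*^{-e_2/\gamma}$, which solves $H^\gamma=r_1a(H)$. The first term of $\mathcal B(H)$ is of order
$$
\operatorname{med}\{n_*^{-e_1},\ r_1a(H),\ n_*^{-e_3}\},\qquad\text{where }e_1\ge e_3 .
$$
Suppose that $H^\gamma\ge n_*^{-e_*}$. If $e_2<e_3$, this median is at most $n_*^{-e_3}=n_*^{-\bar e}$. If $e_2\ge e_3$, then $e_*\le e_2$, so $H\ge H_*$ and $r_1a(H)\le n_*^{-e_2}$. The median is again at most $n_*^{-\bar e}$.

The sum in $\mathcal B(H)$ is geometric, with end terms of orders $n_*^{-e_1}$ and $n_*^{-e_4}$. It is $O(n_*^{-e_*})$ unless $s_2<s_1=d/2$. In that situation it is $O\{n_*^{-e_1}\log(2n_*)\}$. If also $\gamma<d$, then $e_1>\bar e$ and the logarithm is absorbed. Outside the boundary case we have thus shown that
$$
\mathcal B(H)\lesssim n_*^{-e_*}\qquad\text{whenever }H^\gamma\ge n_*^{-e_*}.\tag{S.10}
$$
In the boundary case, (S.10) holds with an extra factor $\log(2n_*)$. For $H=\mathcal R_n^{1/\gamma}$ we also have $N^{-1/2}\lesssim r_\theta$. This completes (ii). Part (i) follows because $e_*>0$. $\square$

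**Proof of Theorem 1 (iii).** Consider any sequence of laws and of realizations in the conditioning event. The assumptions imply that $n_*\to\infty$ and $z\to0$. They also give $z^2=O(N^{-2/3})$ and $r_\theta=O(N^{-1/2})$. By (S.8) and (S.9),
$$
\mathbf B+\mathbf R=o_p(\kappa N^{-1/2}),\qquad\hat M-M=o_p(1).
$$

**Step 1: An oracle score.** If $s_\beta>0$, put $\chi_i=\phi(\epsilon_i)$ and $\varsigma=1$. If $s_\beta=0$, put $\chi_i=-c_i/\varrho$ and $\varsigma=\varrho$. In both situations $\varsigma\asymp\kappa$. Define the martingale differences $\psi_i^*=K_i\chi_iP_i\otimes\eta_i$.

Both $\psi_i/\varsigma$ and $\psi_i^\circ/\varsigma$ differ from $\psi_i^*$ by at most $K_i\Xi_i$, where $\Xi_i$ is a function of observation $i$ with $\mathbb E(\Xi_i^2\mid X_i)=o(1)$ uniformly on $\mathcal U$. When $s_\beta>0$, this holds because $\varrho$ and the sizes of $\hat\epsilon-\epsilon$, $\epsilon^\circ-\epsilon$ and $\tilde T-\eta$ tend to zero. When $s_\beta=0$, it holds because $|\phi|/\varrho$ and the size of $\tilde T-\eta$ tend to zero. Orthogonality of martingale differences now gives
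$$
\varsigma^{-1}N^{1/2}(\hat t-t_0)=M^{-1}N^{-1/2}\sum_i\psi_i^*+o_p(1).
$$

**Step 2: Normality.** Since $\chi_i^2$ equals $\phi(\epsilon_i)^2$ or $1$, the matrices $\psi_i^*\psi_i^{*\top}$ are independent and identically distributed. The predictable covariance of $N^{-1/2}\sum_i\psi_i^*$ is therefore the nonrandom matrix $\Omega=H^{-d}\mathbb E(\psi_i^*\psi_i^{*\top})$. By Lemma S.1 and the variance assumptions, its eigenvalues are bounded above and away from zero. Also,
$$
\sum_i\mathbb E\|N^{-1/2}\psi_i^*\|^4=O(1/N).
$$
A martingale array with unit predictable variance and vanishing sum of fourth moments is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). We apply this in the direction $M^{-1}\{P(0)\otimes b\}$.

**Step 3: Studentization.** Step 1, the Cauchy–Schwarz inequality and Chebyshev's inequality give $\varsigma^{-2}N^{-1}\sum_i\psi_i\psi_i^\top-\Omega=o_p(1)$. Hence
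$$
N\hat\sigma^2/\varsigma^2=\{P(0)\otimes b\}^\top M^{-1}\Omega M^{-1}\{P(0)\otimes b\}+o_p(1).
$$
The final projection is inactive with probability tending to one, because $\kappa N^{-1/2}\to0$. Slutsky's theorem gives the limit. The conditioning event has probability tending to one, so the limit also holds unconditionally.

Finally, if $n_*^{-e_*}\le H^\gamma=o(r_\theta)$, then $r_\theta=o(N^{-1/2})$, and (S.10) gives the bias condition. $\square$

**Proof of Theorem 2.** We may take $d_T=1$, since further treatments can be independent standard normal variables with no effect. Let $\mathbb P_0$ be the law under which $X$ is uniform and $(Y,T,W)$ is an independent standard normal vector. Its effect is zero.

For each term of the rate, we construct a mixture of $n$-sample laws from $\mathcal P$ within total variation $1/3$ of $\mathbb P_0^n$. Under every component, $|\theta_0(x)|$ is at least a constant multiple of that term. The usual testing argument then gives the theorem.

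Let $\mathsf b:\mathbb R^d\to[0,1]$ be smooth and supported in $[-1,1]^d$, with $\mathsf b(0)=1$. Let $c_1$ be a small constant. We repeatedly use the following fact: for $h\le1$, a function whose $j$th derivatives are $O(c_1h^{s-j})$ for $0\le j\le\lceil s\rceil$ belongs to $\mathcal H(s)$.

**Step 1: The oracle term.** Keep both nuisance functions zero and take $\theta_0(u)=c_1r_\theta\,\mathsf b\{(u-x)/r_\theta^{1/\gamma}\}$. The Kullback–Leibler divergence from $\mathbb P_0^n$ is $O(c_1^2nr_\theta^{2+d/\gamma})=O(c_1^2)$. Pinsker's inequality gives the lower bound $r_\theta$.

The remaining steps use the laws of Lemma S.6 below. We specify a random direction $v(u)$ and amplitudes $\mu_1,\mu_2$ for the nuisance functions of smoothness $s_1,s_2$. The effect is then $\theta_0=-\mu_1\mu_2$. Fix $k$ disjoint blocks of $D=\lfloor d_W/k\rfloor$ coordinates.

**Step 2: Two bumps of different widths.** Suppose that $\gamma\le2s_1$, so that $H_*\le2h_1$. Let $h=\operatorname{med}(h_2,H_*,h_1)$, and set
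$$
\mu_1(u)=c_1r_1\,\mathsf b\{(u-x)/h_1\},\qquad\mu_2(u)=c_1a(h)\,\mathsf b\{(u-x)/h\}.
$$
Let $v$ be constant in $u$, with entry $k^{-1/2}$ at one uniformly chosen coordinate of each block and zero elsewhere.

The three smoothness constraints hold because $h\le h_1$ and
$$
r_1\lesssim h_1^{s_1},\qquad a(h)\lesssim h^{s_2},\qquad r_1a(h)\lesssim h^\gamma .
$$
The last inequality uses $h\gtrsim H_*$. The separation is $|\theta_0(x)|=c_1^2r_1a(h)\asymp c_1^2n_*^{-\bar e}$.

We have $n\int(\mu_1^2+\mu_2^2)\le Cc_1^2k\Lambda$. For an independent copy $v'$, the variable $kv^\top v'$ is binomial with parameters $k$ and $1/D$. Lemma S.6 gives
$$
1+\chi^2\le(1+e^{Cc_1^2\Lambda}/D)^k\le\exp\{2(k^2/d_W)e^{Cc_1^2\Lambda}\}.
$$
Under either set of hypotheses, $d_W\ge k^2n^{c_0}$ and $k\le n$. Hence $\log(d_W/k^2)\ge c_0\Lambda/(c_0+3)$, and $\chi^2\to0$ for small $c_1$. Together with Step 1, this proves the last assertion of the theorem.

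**Step 3: Many bumps with a constant product.** Let $h\in\{h_1,h_2\}$, and take the constant amplitudes $\mu_1=c_1h^{s_1}$ and $\mu_2=c_1a(h)$. Choose a smooth $\pi\ge0$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\pi(u-j)^2=1$ for all $u$.

Put $k'=\lfloor k/2^d\rfloor\ge1$, and assign $k'$ of the blocks to each parity class in $(\mathbb Z/2\mathbb Z)^d$. Independently for each $j\in\mathbb Z^d$, let $v_j$ have entry $k'^{-1/2}$ at one uniform coordinate of each block assigned to the parity of $j$. Set
$$
v(u)=\sum_j\pi(u/h-j)\,v_j .
$$
The indices active at any point have distinct parities. Therefore $v(u)$ is a $k$-sparse unit vector, and
$$
v(u)^\top v'(u)=\sum_j\pi(u/h-j)^2\,v_j^\top v_j' .
$$
The derivatives of $v$ of order $l$ are $O(h^{-l})$, and $a(h)\lesssim h^{s_2}$. Both nuisance functions are thus admissible. The effect is the constant $-c_1^2h^{s_1}a(h)$, which lies in $\mathcal H(\gamma)$.

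Only $J'\lesssim h^{-d}\lesssim n_*$ indices affect the unit cube. Since $h^{s_1}\lesssim a(h)$ and $k\lesssim k'$, the exponent in Lemma S.6 is at most $Cc_1^2\Lambda\sum_jk'v_j^\top v_j'$, summed over these indices. The sum is binomial with parameters $k'J'$ and $1/D$. Hence
$$
1+\chi^2\le\exp\{(k'J'/D)e^{Cc_1^2\Lambda}\}\le\exp\{C(kn/d_W)e^{Cc_1^2\Lambda}\}.
$$
The condition $d_W\ge kn^{1+c_0}$ gives $\log\{d_W/(kn)\}\ge c_0\Lambda/(c_0+3)$, so $\chi^2\to0$ for small $c_1$.

The choices $h=h_1$ and $h=h_2$ give separations of orders $n_*^{-e_1}$ and $n_*^{-e_4}$. If $\gamma>2s_1$, then $\bar e=e_1$. The three steps therefore cover every term of $\mathcal R_n$. $\square$

**Proof of Corollary 1.** In (a), $e_1=e_3=e_4=2/(2+d)$. In (b), $e_2=(4+d)/(2+d)^2$ lies strictly between $e_3=1/(2+d)$ and $e_1=2/(2+d)$, and it is less than $e_4=1/d$. Neither is the boundary case, and both satisfy $\gamma\le2s_1$ and $\bar e\le e_4$. Apply Theorems 1 and 2, and solve $n_*^{-e_*}\lesssim n^{-1/(2+d)}$ for $k\Lambda$. $\square$

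### S.3.3 Auxiliary lemma for the lower bound

**Lemma S.6 (Gaussian mixtures).** Let $\mu_\ell,\mu_\beta$ be fixed functions bounded in absolute value by $1/4$. Let $v(u)$ be a random function whose values are unit vectors with nonnegative entries. Given $v$, let $X$ be uniform, let $W\sim\mathcal N(0,I)$ be independent of $X$, and set
$$
\ell_0=\mu_\ell v,\qquad\beta_0=\mu_\beta v,\qquad\theta_0=-\mu_\ell\mu_\beta,\qquad g_0=\beta_0(X)^\top W .
$$
Given $(X,W)$, let $\eta$ and $\epsilon$ be independent centered normal variables with variances $1-\mu_\ell^2$ and $1-\mu_\beta^2+\theta_0^2$. These laws satisfy Assumption 2 and have symmetric noise. The $\chi^2$ divergence of their $n$-sample mixture from $\mathbb P_0^n$ satisfies
$$
1+\chi^2\le\mathbb E\exp\Big\{2n\int(\mu_\ell^2+\mu_\beta^2)\,v^\top v'\,du\Big\},
$$
where $v'$ is an independent copy of $v$.

*Proof.* Both variances lie in $[15/16,1]$, so Assumption 2 holds for $C_0\ge2$. Given $X$, direct calculation shows that $(T,Y)$ has identity covariance, and that
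$$
\operatorname{Cov}\{W,(T,Y)\}=vw^\top,\qquad w=\big(\mu_\ell,\ \mu_\beta(1-\mu_\ell^2)\big)^\top .
$$
The joint covariance is thus $I+E_v$, where $E_v$ has off-diagonal blocks $vw^\top$ and $wv^\top$, and $\|w\|^2\le\mu_\ell^2+\mu_\beta^2\le1/8$. For the conditional densities given $X$, Gaussian integration gives
$$
\int\frac{f_vf_{v'}}{f_0}=\det(I-E_vE_{v'})^{-1/2}=\frac1{1-\|w\|^2v^\top v'}\le1+2(\mu_\ell^2+\mu_\beta^2)v^\top v' .
$$
Integrate over $X$, raise to the power $n$, use $1+y\le e^y$, and average over $(v,v')$. $\square$
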